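# Linear networks can learn through an unknown plant with random feedback to every layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The brain observes its errors only after its commands have passed through the body and the world. Feedback alignment trains hidden neurons through fixed random connections, but it gives the output layer an exact gradient, which requires knowledge of this intervening *plant*. Here we prove that linear networks can do without that gradient. All results concern the averaged, continuous-time learning dynamics. In the main result, signals are periodic with zero mean, synapses are temporal filters, each output has its own hidden neurons, and the forward weights start at zero. For every invertible linear time-invariant plant, every nondegenerate linear task and almost every choice of feedback, the error tends to zero once the outputs' learning rates are sufficiently separated. If backpropagation receives the same output signal, all of its solutions are unstable, except with probability exponentially small in the period. We also find a sharp limit for ordinary real weights. With one hidden layer, two outputs, and nearly isotropic inputs and hidden feedback, learning succeeds from every initial state when the error is rotated by less than $180^\circ-\arcsin(1/3)\approx160.5^\circ$, a rotation of exactly $90^\circ$ excepted. Backpropagation is unstable beyond $90^\circ$.

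---

A synapse that is to reduce an error must be told which way to change. Backpropagation [1] computes that direction from all the weights downstream, and neurons are unlikely to have this information [2]. Lillicrap, Cownden, Tweed and Akerman [3] discovered that a fixed random matrix can replace the downstream weights, because the forward weights adapt to it. They proved convergence for a linear network with one hidden layer. They suggested that random feedback is enough for learning from distal errors, including in motor adaptation.

One layer of their network, however, is taught exactly: each output neuron receives its own error. In motor learning the output is a command $u$, a plant $P$ turns it into a result $y=Pu$, and the error $e=y^\star-y$ is measured on the result. The gradient for the output layer then involves the transpose of $P$. The transport problem has returned, with muscles, tools and delays in the place of synapses [4].

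To our knowledge, the existing theory of feedback alignment always keeps the exact output gradient [3, 5–9], and there have been good reasons to think it necessary. Random feedback fails in experiments when the last layer is frozen [10]. A recent model of learning with a brain–machine interface assumes that the feedback is already positively aligned with the decoder [11]. In adaptive filtering, the delta rule diverges if its model of the plant is wrong in phase by more than $90^\circ$ [12]. The usual remedy is to learn a model of the plant or to make the feedback plastic [4, 13, 14].

Here we leave all feedback fixed. The network computes $h=Ax$ and $u=Wh$. The error reaches the output layer through a fixed matrix $C$, and goes on to the hidden layer through a fixed matrix $B$:

$$
\delta=Ce,\qquad \Delta W\propto\delta h^*,\qquad \Delta A\propto(B\delta)x^*. \tag{1}
$$

The star denotes conjugate transpose. The case $C=P=I$ is the original algorithm. In general, what matters is the *mismatch* $M=CP$. For periodic signals and filter synapses, each frequency obeys (1) with complex matrices (see Methods Summary), and an unknown delay becomes an unknown phase. We first state when this rule learns, and then describe the mechanism.

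Our main result covers plants of any dimension (Supplementary Proof 1). Give each output its own hidden neurons and start the forward weights at zero. Suppose that at each frequency the plant is invertible, the input covariance is nonsingular, and the task requires every output. Then, with probability one over the feedback filters, the error tends to zero if the outputs learn at sufficiently separated rates. With one output, the rate is unrestricted. The plant may delay, mix or reverse the commands, and the network neither probes nor estimates it. By contrast, suppose that $\delta$ is sent backward through the exact transposed weights. With $k$ outputs and $n$ frequencies, every solution is then unstable with probability at least $1-(1-2^{-k})^n$, whatever the rates (Supplementary Proof 5).

For small output spaces we can locate the limits exactly, and allow arbitrary initial weights (Supplementary Proof 2). A complex network with one hidden layer and one output always converges if and only if its mismatch lies off the imaginary axis and off the negative real axis. A real network with one hidden layer and two outputs describes reaching under a rotated display. For nearly isotropic inputs and $B$, it always converges under rotations smaller than

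$$
\theta_*=180^\circ-\arcsin(1/3)\approx160.5^\circ,
$$

other than $90^\circ$. At $\theta_*$ and beyond, its weights can diverge.

Real networks can also cope with rotations in many dimensions (Supplementary Proof 3). Take zero initial weights, white inputs, a $B$ with orthonormal columns, the identity task and an orthogonal plant, and draw $C$ uniformly from the orthogonal matrices. Learning then succeeds with probability exactly $1/2$ in every dimension $k$, while a network without a hidden layer succeeds with probability at most $2^{-k}$. Almost surely, the failures are the mismatches that reverse orientation. Finally, a complex network with one output and zero initial weights tolerates the same phases at every depth, in the sense that its time-averaged error tends to zero (Supplementary Proof 4).

How can a network learn while its output layer is pushed uphill? Consider one complex neuron per layer, with $B=1$, target zero and mismatch $m=e^{i\theta}$, where $90^\circ<\theta<180^\circ$. Then

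$$
\dot W=-m|A|^2W,\qquad \operatorname{Re}W=\tfrac12|A|^2+\text{constant}. \tag{2}
$$

The first equation drives $W$ outward along a spiral. This is the instability of the delta rule. The second is the conservation law of Lillicrap et al., and it confines $W$ to a half-plane. An expanding spiral cannot stay in a half-plane, so the motion must stop, and it does so by sending $A$, and hence the error, to zero. If the constant is zero and $W$ starts positive, then $W$ turns through $90^\circ$. The hidden neuron ends up with a phase error of only $\theta-90^\circ$. The instability of the output layer has corrected the teaching signal of the layer beneath it.

Control theory has other ways to handle an unknown plant. One can sweep a gain through both signs or through a prepared family of matrices [15, 16], or estimate the frequency response during operation [17, 18]. The closest dynamics that we know are those of Pigg and Bodson [17], whose estimator has a surface of equilibria with stable and unstable parts. Our separated rates follow the classical method of stabilizing a matrix one pivot at a time [19, 20], in which the sign or phase of each pivot must be supplied. What is new here is that the local rule (1) finds suitable phases without any added mechanism.

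These results have limits. They treat linear neurons and averaged dynamics. We give no quantitative bound on the separation of rates, and transients can be large: in (2), $|W|$ grows by the factor $\exp(\frac\pi2|\cot\theta|)$. Within these limits, no layer needs an accurate gradient, or even feedback that starts within $90^\circ$ of one. The theory also separates large rotations from mirror reversals in real networks. This may bear on the failure of implicit adaptation under mirror reversal in people [21].

## Methods Summary

**Dynamics.** Inputs have second-moment matrix $\Sigma\succ0$. The desired result is $y^\star=Tx$, and $P$ is an invertible $k\times k$ matrix, so the desired command is $Ux$ with $U=P^{-1}T$. As in [3], we average the updates over inputs and pass to continuous time. Rule (1) becomes

$$
\dot W=EA^*,\qquad \dot A=BE,\qquad E=MD\Sigma,\qquad D=U-WA. \tag{3}
$$

The error is $e=PDx$, so learning succeeds when $D\to0$.

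**Parallel networks.** In a parallel network, output $j$ has its own hidden layer of any width, with weights $A_j,W_j$, a feedback column $B_j\ne0$ and a rate $\eta_j>0$. A subscript $j$ on $U$, $D$ or $E$ denotes a row. The dynamics are

$$
\dot W_j=\eta_jE_jA_j^*,\qquad \dot A_j=\eta_jB_jE_j,\qquad E=MD\Sigma,\qquad D_j=U_j-W_jA_j. \tag{4}
$$

The $k$ pathways are coupled through $M$.

**Filter networks.** Here signals are real, with odd period $N=2n+1$ and zero mean. Every forward and feedback connection is a real filter with $N$ taps, acting by circular convolution. The target and the plant also act by circular convolution, as any stable linear time-invariant plant does in periodic steady state. Tap $\ell$ of a forward synapse changes in proportion to the average product of its teaching signal and its presynaptic activity $\ell$ steps earlier.

The Fourier transform turns convolutions into products, and turns these correlations into the products in (1). The real network therefore splits exactly into $n$ uncoupled complex networks, one for each conjugate pair of nonzero frequencies. We call the task *nondegenerate* if, at each of these frequencies, $P$ is invertible, $\Sigma\succ0$, and $U$ has no zero row.

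## References

1. D. E. Rumelhart, G. E. Hinton and R. J. Williams. Learning representations by back-propagating errors. *Nature* 323, 1986.
2. S. Grossberg. Competitive learning: from interactive activation to adaptive resonance. *Cognitive Science* 11, 1987.
3. T. P. Lillicrap, D. Cownden, D. B. Tweed and C. J. Akerman. Random feedback weights support learning in deep neural networks. arXiv:1411.0247, 2014.
4. M. I. Jordan and D. E. Rumelhart. Forward models: supervised learning with a distal teacher. *Cognitive Science* 16, 1992.
5. P. Baldi, P. Sadowski and Z. Lu. Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence* 260, 2018.
6. M. Girotti, I. Mitliagkas and G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.
7. G. Song, R. Xu and J. Lafferty. Convergence and alignment of gradient descent with random backpropagation weights. arXiv:2106.06044, 2021.
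8. S. Garg and S. S. Vempala. How and when random feedback works: a case study of low-rank matrix factorization. arXiv:2111.08706, 2021.
9. Z. Robertson and O. Koyejo. Implicit regularization in feedback alignment learning mechanisms for neural networks. arXiv:2306.01870, 2023.
10. Q. Liao, J. Z. Leibo and T. Poggio. How important is weight symmetry in backpropagation? arXiv:1510.05067, 2015.
11. J. P. Portes, C. Schmid and J. M. Murray. Distinguishing learning rules with brain machine interfaces. arXiv:2206.13448, 2022.
12. D. R. Morgan. An analysis of multiple correlation cancellation loops with a filter in the auxiliary path. *IEEE Trans. Acoustics, Speech, and Signal Processing* 28, 1980.
13. M. N. Abdelghani, T. P. Lillicrap and D. B. Tweed. Sensitivity derivatives for flexible sensorimotor learning. *Neural Computation* 20, 2008.
14. M. Akrout, C. Wilson, P. C. Humphreys, T. Lillicrap and D. Tweed. Deep learning without weight transport. arXiv:1904.05391, 2019.
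15. R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters* 3, 1983.
16. B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6, 1985.
17. S. Pigg and M. Bodson. Adaptive algorithms for the rejection of sinusoidal disturbances acting on unknown plants. *IEEE Trans. Control Systems Technology* 18, 2010.
18. M. Kamaldar and J. B. Hoagg. Multivariable adaptive harmonic steady-state control for rejection of sinusoidal disturbances acting on an unknown system. arXiv:1608.02508, 2016.
19. M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philosophical Society* 54, 1958.
20. C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. American Mathematical Society* 25, 1970.
21. A. M. Hadjiosif, J. W. Krakauer and A. M. Haith. Did we get sensorimotor adaptation wrong? Implicit adaptation as direct policy updating rather than forward-model-based learning. *Journal of Neuroscience* 41, 2021.

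---

# Supplementary Information

## Introduction to analytic results.

The first result shows that parallel networks learn through a general plant. The second and third locate the limits of fully connected networks. The fourth treats arbitrary depth, and the fifth makes the comparison with backpropagation.

We write $|\cdot|$ for the Frobenius norm, $|D|_\Sigma^2=\operatorname{tr}(D\Sigma D^*)$, and $\|\cdot\|$ for the $L^2$ norm over the time interval in question. Constants in $O(\cdot)$, and positive constants $c$, depend on the fixed data but never on time. We use Barbalat's lemma in the following form: a square-integrable function on $[0,\infty)$ with bounded derivative tends to zero.

A complex number is **admissible** if it lies neither on the imaginary axis nor on the negative real axis.

## Proof #1: Parallel pathways learn through an unknown plant.

Start (4) from zero weights and put $\beta_j=|B_j|^{2/3}$. The solution has the form $A_j=\beta_j^{-1}B_jX_j$ and $W_j=\beta_j^{-2}\zeta_jB_j^*$, where $X_j$ is a row vector and $\zeta_j$ is a scalar. After absorbing $\beta_j$ into $\eta_j$,

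$$
\dot X_j=\eta_jE_j,\qquad \dot\zeta_j=\eta_jE_jX_j^*,\qquad D_j=U_j-\zeta_jX_j. \tag{5}
$$

Let $\mu_j$ be the leading principal minor of $M$ of order $j$, with $\mu_0=1$. When these minors are nonzero, the *pivots* of $M$ are $m_j=\mu_j/\mu_{j-1}$.

**Theorem 1.** *Consider the complex parallel network (4), started from zero weights. Suppose that the pivots of $M$ exist and are admissible, and that $U$ has no zero row. Choose any $\eta_k>0$. Then choose $\eta_{k-1},\dots,\eta_1$ in turn, each above a finite threshold that depends on the data and on the rates already chosen. The weights remain bounded, $\int_0^\infty|D|^2dt<\infty$, and $D\to0$.*

We call such rates *sufficiently separated*. The pivots may have negative real parts, and no phase information is built into the network. The difficulty is that the slow pathways move the target of a fast pathway, and can repeatedly destabilize it. We therefore bound its accumulated error without assuming that it stays near a stable equilibrium.

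*Proof.* We begin with one pathway whose target moves and whose teaching signal is disturbed.

**Lemma 1.** *Fix an admissible $m$, a row $U\ne0$, a matrix $\Sigma\succ0$ and a number $a$. There is a number $a'$ with the following property. On any interval $[0,t_1]$, let $\tau$ be continuously differentiable and $w$ continuous, with*

$$
\sup|\tau|\le a,\qquad\|\dot\tau\|\le a,\qquad\int|\tau||\dot\tau|\,dt\le a,\qquad\|w\|\le a.
$$

*Suppose that $X(0)=0$, $\zeta(0)=0$ and*

$$
\dot X=E,\qquad\dot\zeta=EX^*,\qquad E=mD\Sigma+w,\qquad D=U+\tau-\zeta X.
$$

*Then $|X|+|\zeta|\le a'$ throughout, and $\|D\|\le a'$.*

The lemma assumes no bound on $\|\tau\|$. This will allow us to rescale time.

*Proof of Lemma 1.* The state stays on the manifold $\mathcal S=\{\operatorname{Re}\zeta=|X|^2/2\}$. For a row $v$, let $\partial_v$ denote differentiation along the vector field $(v,vX^*)$. This field is tangent to $\mathcal S$ and real-linear in $v$. With $K=\zeta I+X^*X$, we have $\partial_v(\zeta X)=vK$, and hence

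$$
\dot D=\dot\tau-EK. \tag{6}
$$

Each eigenvalue of $K$ is $\zeta$ or $\zeta+|X|^2$, so $K$ is invertible on $\mathcal S\setminus\{0\}$. For a smooth function $g$ on that set, define $\mathcal L_g[v]=\partial_{vK^{-1}}g$. Then $\mathcal L_g[EK]=\dot g$, and (6) gives

$$
\frac{d}{dt}\big(g+\mathcal L_g[D]\big)=\mathcal L_g[\dot\tau]+(\partial_E\mathcal L_g)[D]. \tag{7}
$$

As in the method of averaging, the correction has removed the term of first order in $E$.

*Step 1: the weights are bounded.* Put $H=K^{-1}/|\zeta|^2$. Under the scaling $(X,\zeta)\mapsto(\lambda X,\lambda^2\zeta)$, the matrix $K$ has degree $2$, the matrix $H$ has degree $-6$, and $\partial_v$ lowers degrees by one. The set $\mathcal S\cap\{|\zeta|=1\}$ is compact. It follows that $H$, $\partial H$, $\mathcal L_H$ and $\partial\mathcal L_H$ all have norm $O(|\zeta|^{-3})$ where $|\zeta|\ge1$.

In that region define, using the principal logarithm,

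$$
\Lambda=\log\zeta+DH(U+\tau)^*-\tau\big(H+\mathcal L_H[D]\big)U^*.
$$

By (6) and (7), the three parts have derivatives

$$
\begin{aligned}
\frac d{dt}\log\zeta&=\frac{E(U+\tau-D)^*}{|\zeta|^2},\\
\frac d{dt}DH(U+\tau)^*&=\dot\tau H(U+\tau)^*-\frac{E(U+\tau)^*}{|\zeta|^2}+D(\partial_EH)(U+\tau)^*+DH\dot\tau^*,\\
\frac d{dt}\tau(H+\mathcal L_H[D])U^*&=\dot\tau HU^*+\dot\tau\mathcal L_H[D]U^*+\tau\big(\mathcal L_H[\dot\tau]+(\partial_E\mathcal L_H)[D]\big)U^*.
\end{aligned}
$$

The terms $E(U+\tau)^*/|\zeta|^2$ and $\dot\tau HU^*$ cancel in $\dot\Lambda$, leaving

$$
\dot\Lambda=-\frac{m|D|_\Sigma^2+wD^*}{|\zeta|^2}+O(|\zeta|^{-3})\big(|E||D|+|D||\dot\tau|+|\tau||\dot\tau|\big).
$$

Let $\gamma=m^{-1/2}$, taking the principal root. Since $m$ is off the negative real axis, both $\gamma$ and $\gamma m$ have positive real part. Hence there is an $R\ge1$ such that, whenever $|\zeta|\ge R$,

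$$
\frac d{dt}\operatorname{Re}(\gamma\Lambda)\le\frac{-c|D|^2+O\big(|D||w|+|D||\dot\tau|+|\tau||\dot\tau|\big)}{|\zeta|^2}\le O\big(|w|^2+|\dot\tau|^2+|\tau||\dot\tau|\big).
$$

The integral of the right side is bounded by hypothesis. Also $|D|=O(|\zeta|^{3/2})$ and $|\arg\zeta|\le\pi/2$, so

$$
\operatorname{Re}(\gamma\Lambda)=(\operatorname{Re}\gamma)\log|\zeta|+O(1).
$$

Integrating from the last time at which $|\zeta|=R$ bounds $|\zeta|$, and hence $|X|$.

*Step 2: the accumulated error is bounded.* By Step 1, the function $\Psi=\frac12|\zeta|^2-\operatorname{Re}X(U+\tau)^*$ is bounded. Its derivative is

$$
\dot\Psi=-(\operatorname{Re}m)|D|_\Sigma^2-\operatorname{Re}wD^*-\operatorname{Re}X\dot\tau^*. \tag{8}
$$

We must estimate the integral of the last term. Multiply $K^{-1}$ by a cutoff to obtain a smooth function $\tilde K$ on $\mathcal S$ that equals $K^{-1}$ wherever $|\zeta X|\ge|U|/2$. Put $Z=X+D\tilde K$. By (6),

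$$
\dot Z=E(I-K\tilde K)+\dot\tau\tilde K+D\,\partial_E\tilde K.
$$

When $|\tau|\le|U|/4$, the first term vanishes unless $|D|\ge|U|/4$. The state lies in a fixed compact set, so

$$
|\dot Z|=O\big(|E||D|+|\dot\tau|\big)\qquad\text{whenever }|\tau|\le|U|/4. \tag{9}
$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. For $0<\varepsilon\le\min(1,|U|/8)$, set $\sigma=\chi(\tau/\varepsilon)\tau$. With constants independent of $\varepsilon$,

$$
|\sigma|\le\min(|\tau|,2\varepsilon),\qquad|\dot\sigma|=O(|\dot\tau|),\qquad|\dot\tau-\dot\sigma|=O(|\tau||\dot\tau|/\varepsilon).
$$

Estimate (9) applies wherever $\sigma\neq0$. Integrating the identity

$$
X\dot\tau^*=\frac d{dt}(Z\sigma^*)-\dot Z\sigma^*-D\tilde K\dot\sigma^*+X(\dot\tau-\dot\sigma)^*
$$

therefore gives

$$
\Big|\int X\dot\tau^*dt\Big|=O\big(\varepsilon^{-1}+\|D\|+\varepsilon\|E\|\|D\|\big).
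$$

Now $\|E\|=O(1+\|D\|)$ and $\operatorname{Re}m\ne0$. Integrating (8) yields

$$
\|D\|^2=O\big(\varepsilon^{-1}+\|D\|+\varepsilon\|D\|^2\big).
$$

For a small fixed $\varepsilon$, this bounds $\|D\|$ independently of $t_1$. The lemma is proved.

We now prove a stronger form of the theorem by induction on $k$:

> For sufficiently separated rates there are $\varepsilon>0$ and $a<\infty$ with the following property. Suppose that (5) starts from zero and is driven by $E=MD\Sigma+w$ on any interval $[0,t_1]$, where $w$ is continuous and $\|w\|\le\varepsilon$. Then the weights and $\|D\|$ are bounded by $a$.

For $k=1$ this is Lemma 1 with $\tau=0$, after rescaling time. For $k>1$, write

$$
M=\begin{pmatrix}m_1&r\\p&M_0\end{pmatrix},\qquad M'=M_0-pr/m_1.
$$

The pivots of $M'$ are $m_2,\dots,m_k$. Let $D'$, $E'$ and $w'$ consist of rows $2,\dots,k$. Put $\tau=rD'/m_1$ and $\hat D=D_1+\tau$. Then

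$$
E_1=m_1\hat D\Sigma+w_1,\qquad\hat D=U_1+\tau-\zeta_1X_1,\qquad E'=M'D'\Sigma+(p\hat D\Sigma+w').
$$

Choose $\eta_k,\dots,\eta_2$ by the induction hypothesis for $M'$, and let $\varepsilon'$ be the size of disturbance that it allows. Let $\eta_1\ge1$, and suppose that $\|w\|\le\eta_1^{-1/2}$. Let $[0,t_2]\subseteq[0,t_1]$ be the longest interval on which $\|p\hat D\Sigma+w'\|\le\varepsilon'$.

On this interval, the induction hypothesis bounds the weights of pathways $2,\dots,k$ and $\|D'\|$. It therefore bounds $\|E'\|$ and $\|\dot D'\|$. So $\sup|\tau|$, $\|\tau\|$, $\|\dot\tau\|$ and $\int|\tau||\dot\tau|\,dt$ are all bounded independently of $\eta_1$.

Change the time variable to $\eta_1t$. This leaves $\sup|\tau|$ and $\int|\tau||\dot\tau|\,dt$ unchanged, divides $\|\dot\tau\|$ by $\sqrt{\eta_1}$, and multiplies $\|w_1\|$ by $\sqrt{\eta_1}$. Thus Lemma 1 applies to the first pathway with constants independent of $\eta_1$. Its weights are bounded and, in the original time,

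$$
\|\hat D\|=O(\eta_1^{-1/2}).
$$

For all large $\eta_1$, this gives $\|p\hat D\Sigma+w'\|\le\varepsilon'/2$ on $[0,t_2]$, which forces $t_2=t_1$. Since $D_1=\hat D-\tau$, the induction is complete.

Finally take $w=0$. The weights are bounded, so the solution exists for all time and $\dot D$ is bounded. Since $D$ is square-integrable, $D\to0$. $\square$

**Corollary 1.** *Consider a parallel filter network with zero initial weights and a nondegenerate task. Draw the taps of $C$ and of each $B_j$ independently from the standard normal distribution. Almost surely, the error tends to zero for sufficiently separated rates. Moreover, for each $\varepsilon>0$, rates can be fixed before the feedback is drawn so that the error tends to zero with probability at least $1-\varepsilon$.*

*Proof.* At each frequency, $C$ has independent circular Gaussian entries. Hence $M=CP$ has a density, and its minors are almost surely nonzero, as are the $B_j$. Multiplying row $j$ of $C$ by a number of modulus one preserves its law and multiplies $m_j$ by that number. So each pivot has a uniform phase and is almost surely admissible. Apply Theorem 1 at all $n$ frequencies, taking the largest threshold at each stage.

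For the last statement, set $\eta_k=1$ and let the other rates be integers. The indicator of success almost surely has iterated limit one, with $\eta_1\to\infty$ first and $\eta_{k-1}\to\infty$ last. By repeated use of Fatou's lemma, the probability of success has iterated lower limit one. $\square$

The same argument applies to a plant drawn independently of the feedback from any distribution for which the task is almost surely nondegenerate. The rates then depend on that distribution, and not on the plant drawn.

## Proof #2: Sharp limits on phase shifts and rotations.

We now return to the fully connected network (3), with $B$ of full column rank. We say that it *always converges* if the weights stay bounded and $D\to0$ for every target and all initial weights.

**Theorem 2.**

*(a) Let the network be complex, with one output and $M=m$. If $m$ is admissible, the network always converges. For every other $m$, this fails already with one neuron per layer.*

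*(b) Let the network be real, with two outputs, and let $M$ be a positive multiple of the rotation through $\theta\in[-180^\circ,180^\circ]$. If $|\theta|<\theta_*$ and $|\theta|\neq90^\circ$, there is a $\kappa>1$, depending only on $\theta$, such that the network always converges when $B^*B$ and $\Sigma$ have condition numbers at most $\kappa$. If $|\theta|\ge\theta_*$, there is an example with $B=I$ and $\Sigma=I$ whose weights diverge in finite time.*

For a Gaussian $B$, the condition on $B^*B$ holds with probability tending to one as the hidden layer widens. The condition on $\Sigma$ includes the white inputs assumed in [3].

*Proof.* We treat both cases together. In (a), let $J=i$ and $\pi_0(Z)=Z$. In (b), let $J$ be the rotation through $90^\circ$, and put

$$
\pi_0(Z)=\tfrac12(Z_{11}+Z_{22})+\tfrac i2(Z_{21}-Z_{12}),\qquad m=\pi_0(M).
$$

In both cases $\pi_0(JZ)=i\pi_0(Z)$ and $\pi_0(MZ)=m\pi_0(Z)$.

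Let $B^+$ be the pseudoinverse of $B$, and set

$$
X=B^+A,\qquad Y=W(B^+)^*,\qquad G=B^*B,\qquad\Pi=I-BB^+.
$$

By (3), the matrices $\Pi A$ and $W\Pi-X(\Pi A)^*$ are constant. Since $WA=YGX+W\Pi A$, we obtain

$$
\dot X=E,\qquad\dot Y=EX^*,\qquad D=U'-YGX-XQ, \tag{10}
$$

where $U'$ and $Q=(\Pi A)^*\Pi A$ are constant. The weights are bounded if $X$ and $Y$ are.

The matrix $Y+Y^*-XX^*$ is also constant; this is the conservation law of [3]. Writing $z=\pi_0(Y)=\rho+i\omega$, it gives

$$
Y=\tfrac12XX^*+\omega J+O(1),\qquad\rho=c_0|X|^2+O(1), \tag{11}
$$

where $c_0=1/2$ in (a) and $c_0=1/4$ in (b). Finally,

$$
\frac d{dt}\Big(\tfrac12|W|^2-\operatorname{Re}\operatorname{tr}(XU^*)\Big)=-\operatorname{Re}\operatorname{tr}(ED^*)=-(\operatorname{Re}m)|D|^2_\Sigma. \tag{12}
$$

If $\operatorname{Re}m\ne0$ and the weights are bounded, then (12) makes $D$ square-integrable, and $D\to0$. If $\operatorname{Re}m>0$, then (12) also bounds the weights, because $|X|^2=O(1+|W|)$.

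It remains to bound $|z|$ when $\operatorname{Re}m<0$ and $\operatorname{Im}m\ne0$. We may assume that $D$ never vanishes, since otherwise the trajectory is stationary. We work where $|z|\ge R$, for a large constant $R$. By (11), $z$ then avoids the negative real axis, so its principal logarithm is smooth along the trajectory.

**Lemma 2.** *There is a $\gamma$ with $\operatorname{Re}\gamma>0$ such that, for large $R$, the function $V=\operatorname{Re}(\gamma\log z)$ is nonincreasing wherever $|z|\ge R$ and $|X|\ge1$.*

In this region (10) gives

$$
\frac{\dot z}{z}=-m|X|^2\big(f+O(1/|z|)\big),\qquad f=\frac{\pi_0(YGX\Sigma X^*)}{z|X|^2}.
$$

In case (a), $f$ lies in a compact interval of positive numbers, and $\gamma=m^{-1/2}$ works.

In case (b), first let $G=I$ and $\Sigma=I$. The matrix $XX^*$ is $2\times2$ and positive semidefinite, so $|XX^*|^2=\frac12(1+s)|X|^4$ for some $s\in[0,1]$. Substituting (11) gives

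$$
f=\frac1z\Big(\frac{|XX^*|^2}{4|X|^2}+\frac{i\omega}2+O(1)\Big)=\frac12\Big(1+\frac{s\rho}z\Big)+O(1/|z|). \tag{13}
$$

Because $\rho/z=(1+\bar z/z)/2$, the number $1+s\rho/z$ lies in the disc with centre $3/2$ and radius $1/2$. Its argument is therefore at most $\arcsin(1/3)$ in absolute value. Since $|\theta|<\theta_*$, we can choose $\gamma$ with

$$
|\arg\gamma|<90^\circ,\qquad|\arg(\gamma m)|<90^\circ-\arcsin(1/3).
$$

Then $\operatorname{Re}(\gamma mf)\ge c$ for large $R$.

Multiplying $G$ or $\Sigma$ by a positive number only rescales $f$. Also $|Y|\le4|z|$ for large $R$. So, after this rescaling, condition numbers up to $\kappa\le2$ change $f$ by at most an absolute constant times $\kappa-1$. The inequality persists for $\kappa$ near one, which proves Lemma 2.

**Lemma 3.** *Fix $b>1$ and take $R$ large. On every time interval on which $|z|\ge R$ and $|X|\le b$, the ratio $q=|D|_\Sigma/|z|$ is monotone, and $V$ changes by $O(1)$. Moreover, $q=|GX|_\Sigma+O(1/R)$ there.*

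Here $Y=\omega J+O(1)$ and $|\omega|=|z|+O(1)$, so $\omega$ keeps its sign. From (10),

$$
D=-\omega JGX+O(1),\qquad\dot D=-\omega JGMD\Sigma+O(|D|).
$$

The first relation gives the formula for $q$, so $q$ is bounded. The second gives

$$
\frac d{dt}|D|_\Sigma^2=-2\omega\operatorname{Re}\operatorname{tr}\big((D\Sigma)^*JGM(D\Sigma)\big)+O(|D|^2).
$$

When $G=gI$, the Hermitian part of $JGM$ is $-g(\operatorname{Im}m)I$. It is therefore definite in case (a), and in case (b) for $\kappa$ near one. Hence the derivative of $\log|D|_\Sigma$ has constant sign and absolute value at least $c|z|$.

Meanwhile $\dot z/z=O(q)=O(1)$. For large $R$, it follows that $q$ is monotone and $|\dot q|\ge q$. Thus $|\dot V|=O(q)=O(|\dot q|)$, and integration proves Lemma 3.

Choose $b$ so that the minimum of $|GX|_\Sigma$ on $|X|=b$ exceeds its maximum on $|X|\le1$. For large $R$, every value of $q$ at $|X|=b$ then exceeds every value at $|X|\le1$.

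Take a compact time interval on which $|z|\ge R$. Call a component of $\{t:|X|\le b\}$ in this interval a *visit* if it contains a time with $|X|\le1$. Since $q$ is monotone during a visit, a visit cannot have $|X|=b$ at both ends. Each visit therefore contains an endpoint of the interval, and there are at most two.

By Lemmas 2 and 3, $V$ increases by at most a constant over the whole interval. Apply this from the last time at which $|z|=R$, or from time zero if there is none. Since $V=(\operatorname{Re}\gamma)\log|z|+O(1)$, we conclude that $|z|$ is bounded. This proves convergence.

For the converse statements, take one input, $U=0$, $\Sigma=1$ and $B=I$. In case (a), $\dot A=-mWA$ and (2) holds. If $m<0$, the solution with $A>0$ and $W=A^2/2$ diverges in finite time. If $\operatorname{Re}m=0$, start from $W=1$ and $A=3$. Then $|W|=1$ and $|A|^2\ge5$ for all time, so the error persists.

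In case (b), start with $Y=\frac12XX^*+\omega J$. Now (13) is exact, with $s=1$, and

$$
\dot z/z=-2m\rho\,(1+\rho/z).
$$

For $z=re^{i\phi}$ we have $1+\rho/z=(3+e^{-2i\phi})/2$. As $\phi$ ranges over $(-90^\circ,90^\circ)$, the argument of this number takes every value between $-\arcsin(1/3)$ and $\arcsin(1/3)$, inclusive. If $|\theta|\ge\theta_*$, some such $\phi$ makes $-m(1+\rho/z)$ positive. That ray is invariant, and on it $\dot r=cr^2$. $\square$

## Proof #3: Rotations and reflections in any dimension.

**Theorem 3.** *Consider the real network (3), with $k$ outputs, zero initial weights and $\Sigma=I$.*

*(a) Suppose that $B^*B=I$, $UU^*=I$ and $M$ is orthogonal. Then $D\to0$ if and only if $-1$ is not an eigenvalue of $M$. For a uniformly random orthogonal $M$, this event has probability $1/2$, and it coincides almost surely with $\det M=1$.*

*(b) Suppose only that $B$ has full column rank, $U$ has full row rank and $\det M<0$. Then every zero-error state that the weights can approach is linearly unstable.*

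For comparison, a network without a hidden layer obeys $\dot D=-MD$. In the setting of (a), it converges only if $M+M^*\succ0$, and hence only if all $k$ diagonal entries of $M$ are positive. By symmetry under sign changes of the rows, this last event has probability $2^{-k}$.

*Proof.* With zero initial weights, (10) holds with $U'=U$, $Q=0$ and $Y+Y^*=XX^*$.

(a) The solution has the form $X=X_0U$, where $\dot X_0=M(I-YX_0)$ and $\dot Y=\dot X_0X_0^*$. In a suitable orthonormal basis, $M$ consists of planar rotations and entries $\pm1$. The matrices $X_0$ and $Y$ keep this block form, each planar block being a combination of $I$ and $J$. Every block is thus a scalar system

$$
\dot X=m(1-\zeta X),\qquad\dot\zeta=\dot X\bar X,\qquad|m|=1,
$$

started from zero. For admissible $m$, its error tends to zero by Theorem 1. For $m=-1$, it reduces to $\dot X=-1+X^3/2$, which diverges in finite time.

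Up to conjugation, only $m=i$ remains. Write $\zeta=\rho+i\omega$, so that $\rho=|X|^2/2$. Identity (12) gives $|\zeta|^2=2\operatorname{Re}X$, so the trajectory is bounded. With $D=1-\zeta X$, direct calculation gives

$$
\dot\omega=\operatorname{Re}X-2\rho^2=\tfrac12(\omega^2-3\rho^2),\qquad\frac d{dt}|D|^2=2\omega|D|^2.
$$

Since $\omega(0)=0$ and $\dot\omega\le\omega^2/2$, we have $\omega\le0$. Hence $|D|$ decreases to a limit. If that limit were positive, then $\omega$ would vanish on the limit set of the trajectory, which is invariant. This would force $\rho=0$, and so $X=0$, on that set. But $\dot X=i$ there, a contradiction.

If $\det M=-1$, then $-1$ is an eigenvalue. On the connected group $SO(k)$, the analytic function $\det(I+M)$ is not identically zero, so it vanishes only on a null set. This gives the probability.

(b) At such a state, $YGX=U$ and $Y+Y^*\succeq0$. The first relation makes $YG$ invertible. The second gives its eigenvalues nonnegative real parts, because $YG$ is similar to $G^{1/2}YG^{1/2}$.

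The linearized error dynamics are $\dot D=-MDX^*GX-YGMD$, and they have the same nonzero eigenvalues as the linearized weight dynamics. Let $v$ be an eigenvector of $X^*GX$, with eigenvalue $s\ge0$. On matrices $D=pv^*$, the dynamics read $\dot p=-(sI+YG)Mp$. Since $\det(sI+YG)>0$, the real matrix $(sI+YG)M$ has negative determinant. It therefore has a negative eigenvalue. $\square$

## Proof #4: Phase tolerance persists at every depth.

Consider a complex network with one output and weights $W_1,\dots,W_L$, where $L\ge2$. The teaching signal reaches layer $l$ through a fixed column $b_l$, the product of the feedback matrices above that layer, with $b_L=1$. The dynamics are

$$
\dot W_l=b_lE(W_{l-1}\cdots W_1)^*,\qquad E=mD\Sigma,\qquad D=U-W_L\cdots W_1.
$$

**Theorem 4.** *If $m$ is admissible, every $b_l$ is nonzero and the weights start at zero, then the solution exists for all time, and*

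$$
\frac1t\int_0^t|D|^2\,dt'=O(t^{-3/5})\qquad(t\to\infty).
$$

This bounds the time-averaged error. For $L>2$ we do not claim that the weights stay bounded or that $D\to0$.

*Proof.* Put $g_l=|b_l|^2$. The solution has the form $W_1=b_1X$ and $W_l=\zeta_lb_lb_{l-1}^*/g_{l-1}$ for $l\ge2$, where

$$
\dot X=E,\qquad\dot\zeta_l=g_{l-1}E(\zeta_{l-1}\cdots\zeta_2X)^*.
$$

Taking real parts and integrating gives

$$
\operatorname{Re}\zeta_2=\tfrac12g_1|X|^2,\qquad\operatorname{Re}\zeta_{l+1}=\frac{g_l}{2g_{l-1}}|\zeta_l|^2\quad(2\le l<L).
$$

Set $\zeta=\zeta_L/\sqrt{g_{L-1}}$ and $v=XU^*$. Then $\operatorname{Re}\zeta\ge0$ and $|v|=O(1+|\zeta|^{1/2})$, and a bound on $\zeta$ bounds all the weights. Furthermore,

$$
\dot\zeta\bar\zeta=\dot v-m|D|_\Sigma^2,\qquad|\zeta|^2=2\operatorname{Re}v+S,\qquad S:=-2(\operatorname{Re}m)\int_0^t|D|^2_\Sigma\,dt'.
$$

If $\operatorname{Re}m>0$, then $S\le0$, and the second identity bounds both $\zeta$ and $S$.

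Otherwise $S$ is nondecreasing, and we need only consider times at which it exceeds a large constant. At such times,

$$
|v|=O(S^{1/4}),\qquad|\zeta|^{-2}=S^{-1}+O(S^{-7/4}),\qquad|\dot v|=O(\dot S^{1/2}).
$$

Consequently,

$$
\frac d{dt}\Big(\log\zeta-\frac vS\Big)=\frac{m}{2\operatorname{Re}m}\,\frac{\dot S}S+O(S^{-7/4})\big(\dot S+\dot S^{1/2}\big).
$$

The function $\beta=-2(\operatorname{Re}m/\operatorname{Im}m)\operatorname{Im}(\log\zeta-v/S)$ is bounded. Taking imaginary parts and using Young's inequality gives

$$
\frac{\dot S}S+\dot\beta\le\frac{\dot S}{2S}+O(S^{-5/2}).
$$

So the derivative of $S^{5/2}e^{5\beta}$ is bounded above, and $S=O(1+t^{2/5})$. This rules out divergence in finite time and gives the stated rate. $\square$

## Proof #5: Backpropagation is unstable with the same teaching signal.

By backpropagation we mean the rule that receives the same signal $\delta=Ce$ at the output and passes it backward through the exact derivatives of the network. Like feedback alignment, it has no access to $P$.

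**Theorem 5.** *The following hold for all positive learning rates.*

*(a) Suppose that $M+M^*\prec0$, as is the case for a phase shift or planar rotation beyond $90^\circ$. Take any smooth network on a finite training set, or any linear network above. Every zero-error state at which the output has a nonzero derivative with respect to the weights is linearly unstable under backpropagation.*

*(b) In the setting of Corollary 1, with probability at least $1-(1-2^{-k})^n$, every zero-error state is linearly unstable under backpropagation.*

In a linear network with a nonzero target, the derivative in (a) is nonzero at every solution.

*Proof.* (a) Treat complex quantities as pairs of real ones. Let $Z(x)$ be the derivative of the command with respect to the weights, and let $\Gamma$ be the positive diagonal matrix of learning rates. At zero error, the linearization is $-\Gamma\,\mathbb E[Z^*MZ]$. Its trace is

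$$
-\tfrac12\,\mathbb E\operatorname{tr}\big(\Gamma^{1/2}Z^*(M+M^*)Z\Gamma^{1/2}\big)>0,
$$

so some eigenvalue has positive real part.

(b) Backpropagation replaces $B_j$ by $W_j^*$ in (4). At one frequency, this gives $\dot D_j=-(MD\Sigma)_jK_j$, where $K_j=\eta_j(A_j^*A_j+|W_j|^2I)$. At a solution, $K_j\succ0$ because $U_j\ne0$. The linearized error dynamics have trace

$$
-\sum_jM_{jj}\operatorname{tr}(\Sigma K_j).
$$

If every $M_{jj}$ has negative real part, this trace has positive real part at every solution and for all rates. The numbers $M_{jj}$ are circular Gaussians, independent across outputs and frequencies. The event therefore has probability $2^{-k}$ at each frequency, independently, and one such frequency makes the whole network unstable. $\square$
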